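\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A characterization of the concave surrogates\\ that are exact for rank minimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which concave functions of the singular values can replace the rank in rank minimization problems. For the zero-norm under linear constraints, the usual surrogates are all exact when their parameter is extreme enough. We show that for the rank none of them is. Specifically, we give an explicit affine set of $n\times n$ matrices with minimum rank two on which no concave Lipschitz surrogate has a minimizer of rank below $n-2$. On a second affine set with minimum rank two, all Schatten-$p$ minimizers have rank $n-o(n)$, for every $p>0$. We then prove that a sequence of concave surrogates is exact on all affine sets if and only if it is exact on all closed semialgebraic sets, and if and only if it satisfies two scalar inequalities. In particular, the Schatten-$p$ function becomes exact when $p$ times the nuclear norm is added to it. As an application we treat matrix completion, where the Schatten-$p$ and log-det functions fail as well.
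\end{abstract}

\section{Introduction}\label{sec1}

This paper is about the rank minimization problem and its spectral surrogates,
\begin{equation}\label{prob}
 \min_{X\in\cS}\ \rank(X)\qquad\text{and}\qquad
 \min_{X\in\cS}\ F_\theta(X):=\sum_i\theta(\sigma_i(X)),
\end{equation}
where $\cS$ is a closed set of real matrices. The basic case is an affine set $\cS$, as in matrix completion, matrix sensing and realization theory \cite{RFP}. The choice $\theta(t)=t$ gives the nuclear norm. To come closer to the rank one uses the Schatten-$p$ function $t^p$ \cite{MF}, the log-det function $\ln(1+\varrho t)$ \cite{FHB}, or a capped function such as SCAD \cite{FL} or MCP \cite{Zhang}. After normalization, each of these tends to the rank as $p\to0$ or $\varrho\to\infty$.

\medskip

For vectors this replacement is justified without any assumption on the data. On a polyhedron, the $\ell_p$ surrogate and the other usual concave surrogates yield a sparsest point once the parameter passes a finite threshold \cite{BMR,FM,PYL,RSS}. Many results on sparse vectors carry over to matrices, including recovery guarantees for concave surrogates under null space and restricted isometry conditions \cite{Foucart,OMFH,YS}. It is natural to expect that the unconditional result carries over too.

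\medskip

Liu, Bi and Pan \cite{LBP} asked whether the known nonconvex surrogates have the same global solutions as rank optimization problems. By exact penalization they produced a family of capped Lipschitz surrogates, including SCAD, for which this is true if $\cS$ is compact \cite[Theorem 4.1]{LBP}. Their vector result does not need compactness under linear measurements \cite[Lemma 3.2]{LBP}. For rank regularized problems they assumed that the constraint set is invariant under truncation of singular values. Qian, Pan and Liu \cite{QPL} weakened this to a calmness condition, which is equivalent to an error bound of the kind studied in \cite{BP}. H\"older error bounds for general affine constraints were obtained in \cite{CSZ}, again on compact sets. To the best of our knowledge, the question has remained open for affine rank minimization itself.

\medskip

The main contribution of this work is an answer for all concave surrogates. Specifically, we prove the following.
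\begin{itemize}
\item[(1)] No concave Lipschitz surrogate is exact. On one explicit affine set of $n\times n$ matrices with minimum rank two, no such surrogate has a minimizer of rank below $n-2$, even if it is tailored to that set (Theorem \ref{thm-lip}).
\item[(2)] No Schatten-$p$ function is exact. On one affine set with minimum rank two, all its minimizers have rank $n-O(\sqrt{n\ln n})$, for all $p>0$ simultaneously (Theorem \ref{thm-sch}).
\item[(3)] A sequence of concave surrogates with $\theta_k(1)=1$ is exact on every affine set for large $k$ if and only if, for each $N$ and all large $k$,
\[
 \theta_k(u)\ge u^{1/N}\ \ (0\le u\le\tfrac12)\qquad\text{and}\qquad
 \theta_k(t)+N\theta_k(t^{-N})\ge N\ \ (t\ge1).
\]
It is then exact on every closed semialgebraic set (Theorem \ref{thm-char}). The normalized functions $t^p+pt$ pass this test as $p\to0$.
\end{itemize}
We also construct an exact Lipschitz surrogate that is not concave. Thus any two of concavity, Lipschitz continuity and exactness can be had, but not all three. Finally, we show that the Schatten-$p$ and log-det functions do give the minimum rank per block when the variables are replaced by large blocks, whereas capped functions do not (Theorem \ref{thm-block}).

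\medskip

Several ingredients have precedents. It is known that low-rank problems can be ill posed because of sequences that escape to infinity \cite{GG,RC,TTV}, and this alone can leave a capped surrogate without a minimizer. It does not settle the case of coercive surrogates such as $t^p$. In the standard example $\left(\begin{smallmatrix}*&1\\1&0\end{smallmatrix}\right)$ the determinant is constant, so nothing is gained by escaping. The use of the \L ojasiewicz inequality for exact penalization is classical \cite{LPR}. The compression in Lemma \ref{lem-escape} is a generic rank condenser in the sense of \cite{FG}, and the proof of Theorem \ref{thm-block} is in the spirit of Bini's passage from approximate to exact algorithms \cite{Bini}. We stress that our negative results concern the exact rank in the worst case. For almost every planted matrix, capped and Schatten-$p$ surrogates are exact (Proposition \ref{prop-regular}).

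\bigskip
\noindent
{\bf Notations.} We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of $X$, continued by zeros. The spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $X\oplus Y$ is a block diagonal matrix. We use the inequalities $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|$ and $\sigma_i(PXQ)\le\|P\|\|Q\|\sigma_i(X)$ without comment. Feasible sets are nonempty, and $r^*(\cS)$ is the minimum rank in $\cS$.

Let $\cC$ be the family of continuous, concave, nondecreasing functions $\theta:[0,\infty)\to[0,\infty)$ with $\theta(0)=0<\theta(1)$. Such a function is subadditive, is positive on $(0,\infty)$, and satisfies $\theta(ct)\le c\,\theta(t)$ for $c\ge1$. It is \emph{normalized} if $\theta(1)=1$. It is \emph{capped} if it is Lipschitz and equals $1$ on some half-line $[\bar t,\infty)$. The surrogates of \cite{LBP} have the form $\theta(\varrho\,\cdot)$ with $\theta$ capped.

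We say that $\theta$ is \emph{exact} on $\cS$ if $F_\theta$ has a global minimizer on $\cS$ and every global minimizer has rank $r^*(\cS)$. A sequence $\{\theta_k\}$ is exact on $\cS$ if $\theta_k$ is exact on $\cS$ for all $k$ beyond a threshold depending on $\cS$. Exactness is weaker than equality of the two solution sets in \eqref{prob}, so our negative results apply to that notion as well.

\section{Two properties of triangular Hankel matrices}\label{sec2}

For $h=(h_0,\ldots,h_{m-1})\in\R^m$ with $m\ge2$, put $h_k=0$ for $k\ge m$ and define
\begin{equation}\label{Hell}
 H(h):=(h_{a+b})_{0\le a,b<m},\qquad \ell(h):=\sum_{k=0}^{m-1}\frac{(2m)^k}{k!}\,h_k .
\end{equation}
If $h_{j-1}$ is the last nonzero entry of $h$, then $H(h)$ vanishes outside a nonsingular anti-triangular block of order $j$. Hence $\rank H(h)=j$.

The first lemma says that a singular matrix $H(h)$ can be shrunk to first order while $\ell(h)$ is kept fixed.

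\begin{lemma}\label{lem-shrink}
Let $\rank H(h)=j\ge1$. There are vectors $h(s)\in\R^m$ and matrices $G_s$ for $s>0$ such that $\ell(h(s))=\ell(h)$, $\|G_s\|\le e^{-s}$, and, as $s\downarrow0$,
\[
 G_s\to I,\qquad H(h(s))=G_s^\T H(h)G_s+O(s^{m-j+1}),\qquad h_{m-1}(s)=O(s^{m-j}).
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the linear functional on polynomials with $\Lambda(x^k)=h_k$. For all $k\ge0$ put
\[
 g_k(s):=e^{-2ms}\Lambda\big((x+s)^k\big)=e^{-2ms}\sum_{i\le\min(k,\,j-1)}\binom ki s^{k-i}h_i .
\]
Then $g_k(s)=O(s^{k-j+1})$ for $k\ge j-1$. Let $D$ be the matrix of $d/dx$ in the basis $1,x,\ldots,x^{m-1}$. It has norm $m-1$, and $e^{sD}$ is the translation by $s$. So $G_s:=e^{-ms}e^{sD}$ satisfies $\|G_s\|\le e^{-s}$ and
\[
 G_s^\T H(h)G_s=(g_{a+b}(s))_{0\le a,b<m}.
\]
With $g(s):=(g_0(s),\ldots,g_{m-1}(s))$, this matrix differs from $H(g(s))$ only in the entries with $a+b\ge m$, and these are $O(s^{m-j+1})$. Moreover,
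\[
 \ell(g(s))=\sum_{i<j}\frac{(2m)^ih_i}{i!}\;e^{-2ms}\!\sum_{l<m-i}\frac{(2ms)^l}{l!}=\ell(h)+O(s^{m-j+1}).
\]
We obtain $h(s)$ by adding $\ell(h)-\ell(g(s))$ to the entry $g_0(s)$.
\end{proof}

The second lemma gives an affine set whose members approach rank one much faster than their norm grows, although their rank stays large.

\begin{lemma}\label{lem-escape}
Let $n,K,q$ be positive integers with $q\le R:=n-2\sqrt{(K+1)n}$. There is an affine set $\cS\subseteq\R^{(n+q)\times(n+q)}$ with the following properties.
\begin{itemize}
\item[(a)] $r^*(\cS)=q$, and every $X\in\cS$ with $\rank(X)\le R$ has $\sigma_q(X)\ge1$.
\item[(b)] For each $t\ge1$, some $X\in\cS$ has $\rank(X)\le n$, $\sigma_1(X)\le t$ and $\sigma_2(X)\le t^{-K}$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $m=(K+1)n$, $\kappa=\lceil\sqrt m\,\rceil$ and $\Delta=\{h\in\R^m: h_{n-1}=1\}$. Then $\dim\Delta<\kappa^2$.

We first prove a compression claim. Let $Y(h)$ be a matrix with $m$ columns that depends linearly on $h$. Suppose that $\rank Y(h)\ge j$ on $\Delta$, where $\kappa\le j\le n$. Then there is $Q\in\R^{m\times n}$ with $\rank(Y(h)Q)>j-\kappa$ for all $h\in\Delta$.

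Indeed, fix $h\in\Delta$ and let $j'=\rank Y(h)$. The linear map $Q\mapsto Y(h)Q$ is onto a copy of $\R^{j'\times n}$. In that space the matrices of rank at most $j-\kappa$ have codimension $(j'-j+\kappa)(n-j+\kappa)\ge\kappa^2$. By (A1) in Appendix A, the pairs $(h,Q)$ with $\rank(Y(h)Q)\le j-\kappa$ form a set of dimension at most $\dim\Delta+mn-\kappa^2<mn$. Its projection therefore misses some $Q$, which proves the claim.

On $\Delta$ we have $\rank H(h)\ge n$. Apply the claim to $H(h)$ with $j=n$, and then to $(H(h)Q)^\T$ with $j=n-\kappa+1$. The second application is allowed because $n-2\kappa+2>R\ge1$. This gives $P,Q\in\R^{m\times n}$ such that, by homogeneity,
\[
 \rank\big(P^\T H(h)Q\big)\ge n-2\kappa+2>R\qquad\text{whenever } h_{n-1}\ne0 .
\]
Rescale so that $\|P\|\|Q\|\le1/m$, and set
\[
 \cS:=\big\{P^\T H(h)Q\oplus(1-h_{n-1})I_q:\ h\in\R^m\big\}.
\]
A member of rank at most $R$ has $h_{n-1}=0$, so it contains the block $I_q$. The choice $h=0$ has rank $q$. This proves (a).

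For (b), let $\epsilon=t^{-1/n}$ and $h_k=\epsilon^{k-n+1}$ for $k<m$. Then $h_{n-1}=1$, and all entries of $H(h)$ lie in $[0,t]$. The matrix $H(h)$ differs from the rank-one matrix $(\epsilon^{a+b-n+1})$ only where $a+b\ge m$, and there by at most $\epsilon^{Kn}=t^{-K}$. Hence $\sigma_1(H(h))\le mt$ and $\sigma_2(H(h))\le mt^{-K}$, and (b) follows.
\end{proof}

\section{Failure of concave Lipschitz surrogates}\label{sec3}

\subsection{Rank minimization problems}

Let $\mathcal T_m:=\{H(h):\ell(h)=1\}$. Its only member of rank one is $H(e_0)$, where $e_0=(1,0,\ldots,0)$. This set already defeats every strictly increasing Lipschitz function in $\cC$, even locally.

\begin{proposition}\label{prop-local}
Let $\theta\in\cC$ be strictly increasing, with $\theta(u)=O(u^\gamma)$ as $u\downarrow0$ for some $\gamma\in(0,1]$. Then every local minimizer of $F_\theta$ on $\mathcal T_m$ has rank at least $m+1-1/\gamma$. In particular, for $\theta(t)=\ln(1+\varrho t)$ and any $\varrho>0$, every local minimizer is nonsingular.
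\end{proposition}
\begin{proof}
Let $H(h)\in\mathcal T_m$ have rank $j$. By Lemma \ref{lem-shrink} and subadditivity,
\[
 F_\theta(H(h(s)))\le F_\theta(e^{-2s}H(h))+O(s^{\gamma(m-j+1)}).
\]
The left derivative of $\theta$ at $\|H(h)\|$ is positive. So the first term is at most $F_\theta(H(h))-cs$ for some $c>0$ and all small $s$. Local minimality therefore forces $\gamma(m-j+1)\le1$.
\end{proof}

A Lipschitz surrogate can avoid this argument by being flat. But a function in $\cC$ that is flat somewhere stays flat, and then it pays nothing for escaping to infinity. We now exploit both effects in one set. For $n\ge5$ and $m=n-2$, define
\begin{equation}\label{Sn}
 \cS_n:=\big\{Z(h,y)\oplus(1-h_{m-1}):\ h,y\in\R^m\big\},\qquad
 Z(h,y):=\begin{pmatrix}H(h)&y\\ y^\T&\ell(h)-1\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm-lip}
The affine set $\cS_n\subseteq\R^{n\times n}$ has $r^*(\cS_n)=2$. For every Lipschitz $\theta\in\cC$,
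\[
 \inf_{X\in\cS_n}F_\theta(X)<\inf\big\{F_\theta(X):\ X\in\cS_n,\ \rank(X)\le n-3\big\}.
\]
\end{theorem}
\begin{proof}
Let $\cS'$ be the closed set of members of rank at most $n-3=m-1$. On $\cS'$ the matrix $H(h)$ is singular, so $h_{m-1}=0$. Thus every member of $\cS'$ has the form $Z\oplus1$ with $\rank H(h)\le m-2$. If $h=0$, the corner entry of $Z$ is $-1$, so $Z$ never vanishes. The matrix $Z_0:=Z(e_0,0)$ has a single nonzero entry, equal to $1$. Hence $r^*(\cS_n)=2$.

Normalize $\theta$, and let $\mu$ be the infimum of $F_\theta(Z)$ over $Z\oplus1\in\cS'$. Then $\mu\le F_\theta(Z_0)=1$. We must find $X\in\cS_n$ with $F_\theta(X)<\mu+1$.

\medskip\noindent
{\bf Case 1: $\mu=1$ and $\sup\theta=1$.} For $t\ge1$ and $k<m$, take $h_k=t^{m-1-k}$ and $w_k=t^{(m-1)/2-k}$. Then $\ell(h)\ge1$, and we put $\beta=\sqrt{\ell(h)-1}$ and $y=\beta w$. The matrix $Z(h,y)$ differs from $(w;\beta)(w;\beta)^\T$ by at most $1/t$ in each entry, and $1-h_{m-1}=0$. The corresponding $X$ satisfies $F_\theta(X)\le1+n\theta(n/t)$. This is less than $2$ for large $t$.

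\medskip\noindent
{\bf Case 2: $\mu<1$ or $\sup\theta>1$.} We claim that $\mu$ is attained at some $Z=Z(h,y)$ with
\[
 h\ne0\qquad\text{and}\qquad\theta(\|Z\|)<\sup\theta .
\]
If $\mu=1$, take $Z_0$. If $\mu<1$, a minimizing sequence eventually has $\|Z\|<1$, so the infimum is attained. The minimizer has $\theta(\|Z\|)\le\mu<1$, hence $\|Z\|<1$, and this excludes $h=0$. The claim follows. By concavity, there is now $c>0$ such that
\begin{equation}\label{slope}
 \theta(b)-\theta(a)\ge c(b-a)\qquad\text{for }0\le a\le b\le\|Z\|.
\end{equation}
Apply Lemma \ref{lem-shrink} to $h$, and put $Z_s=(G_s\oplus1)^\T Z(G_s\oplus1)$. Then $\sigma_i(Z_s)\le\sigma_i(Z)$ for all $i$. Comparing the blocks of the two matrices gives
\[
 \|Z\|_F^2-\|Z_s\|_F^2\ge(1-e^{-4s})\|H(h)\|_F^2 .
\]
Together with \eqref{slope}, this yields
\[
 F_\theta(Z)-F_\theta(Z_s)\ge c\sum_i\big(\sigma_i(Z)-\sigma_i(Z_s)\big)
 \ge\frac{c\,(1-e^{-4s})\|H(h)\|_F^2}{2\|Z\|}\ge c's
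\]
for some $c'>0$ and all small $s$. Since $\rank H(h)\le m-2$ and $\ell(h(s))=\ell(h)$, the feasible matrix
\[
 X_s:=Z\big(h(s),G_s^\T y\big)\oplus\big(1-h_{m-1}(s)\big)
\]
equals $(Z_s\oplus1)+O(s^2)$. As $F_\theta$ is Lipschitz, $F_\theta(X_s)\le\mu+1-c's+O(s^2)$. This is less than $\mu+1$ for small $s$.
\end{proof}

\subsection{Rank regularized minimization problems}

The same construction shows that \cite[Theorem 4.2]{LBP} does not extend to all compact convex sets, even for a quadratic loss. Concavity plays no role here.

\begin{proposition}\label{prop-reg}
Let $\Omega=\{H(h):\|H(h)\|_F\le1\}$ and $f(H(h))=2(\ell(h)-1)^2+\|H(h)\|_F^2$. The unique minimizer of $f+\rank$ on $\Omega$ has rank one. For every nondecreasing Lipschitz $\theta$, each local minimizer of $f+F_\theta$ on $\Omega$ is zero or nonsingular.
\end{proposition}
\begin{proof}
The function $f+\rank$ equals $2$ at zero and exceeds $2$ at matrices of rank at least two. The rank-one matrices are multiples of $H(e_0)$, and among them the least value is $5/3$, attained only at $\frac23H(e_0)$. Now let $H(h)\in\Omega$ be nonzero and singular. By Lemma \ref{lem-shrink}, $\|H(h(s))\|_F\le e^{-2s}\|H(h)\|_F+O(s^2)$. So $H(h(s))\in\Omega$ for small $s$, and $f$ decreases at a linear rate. Meanwhile $F_\theta$ increases by at most $O(s^2)$.
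\end{proof}

\section{Failure of Schatten-$p$ surrogates}\label{sec4}

\subsection{Rank minimization problems}

Let $\theta$ be continuous and nondecreasing, with $\theta(0)=0$ and $\theta>0$ on $(0,\infty)$. We call it \emph{geometrically concave} if $x\mapsto\ln\theta(e^x)$ is concave. The Schatten-$p$, log-det, SCAD and MCP functions have this property for all values of their parameters (see Appendix B).

\begin{theorem}\label{thm-sch}
Let $K=\lceil3\ln(4n)\rceil$, and let $n$ be so large that $R:=n-2\sqrt{(K+1)n}\ge2$. There is an affine set $\cS\subseteq\R^{(n+2)\times(n+2)}$ with $r^*(\cS)=2$ such that, for every geometrically concave $\theta$,
\[
 \inf_{X\in\cS}F_\theta(X)\le\tfrac74\,\theta(1)<2\,\theta(1)\le\inf\big\{F_\theta(X):\ X\in\cS,\ \rank(X)\le R\big\}.
\]
In particular, for every $p>0$, all Schatten-$p$ minimizers on $\cS$ have rank greater than $R$.
\end{theorem}
\begin{proof}
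Take the set of Lemma \ref{lem-escape} with $q=2$, and assume $\theta(1)=1$. Part (a) gives the lower bound. By part (b),
\[
 \inf_{\cS}F_\theta\le\theta(t)+n\,\theta(t^{-K})\qquad\text{for all }t\ge1 .
\]
If $\theta<3/2$ everywhere, let $t\to\infty$. Otherwise choose $t>1$ with $\theta(t)=3/2$. Geometric concavity gives $\theta(t)^K\theta(t^{-K})\le\theta(1)^{K+1}=1$. Hence $n\,\theta(t^{-K})\le n(2/3)^K\le1/4$.
\end{proof}

\begin{remark}\rm
(a) The least value of $\frac1L\sum_l\|W_l\|_F^2$ over square factorizations $X=W_L\cdots W_1$ is $\sum_i\sigma_i(X)^{2/L}$ (see, e.g., \cite{DKS}). So on this set a linear network of least weight norm has nearly full rank at every depth $L$, although a solution of rank two exists.

(b) Theorems \ref{thm-lip} and \ref{thm-sch} transfer to positive semidefinite matrices of twice the order, by the embedding used in \cite{FHB}. Replace $\cS$ by the set of all $W=\frac12\left(\begin{smallmatrix}Y&X\\X^\T&Y'\end{smallmatrix}\right)\succeq0$ with $X\in\cS$. With $J=I\oplus(-I)$ we have $W\succeq W-JWJ$, whence $\sigma_i(W)\ge\sigma_i(X)$ for all $i$. Equality holds for $Y=(XX^\T)^{1/2}$ and $Y'=(X^\T X)^{1/2}$. So the minimum rank and all the infima are unchanged.
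\end{remark}

\subsection{Block problems}

By Theorem \ref{thm-sch}, the optimal values of the surrogates need not tend to $r^*(\cS)$. They nevertheless bound an exact rank. Let $\cS=\{A_0+\sum_jy_jA_j:y_j\in\R\}$. Define
\[
 \cS^{[d]}:=\Big\{A_0\otimes I_d+\sum_jA_j\otimes Y_j:\ Y_j\in\R^{d\times d}\Big\},\qquad
 r^\infty(\cS):=\inf_{d\ge1}\frac{r^*(\cS^{[d]})}{d}.
\]
Block diagonal choices of $Y_j$ show that $r^*(\cS^{[d]})$ is subadditive in $d$, so this infimum is a limit. Put
\[
 v_{\log}(\cS):=\liminf_{\varrho\to\infty}\min_{X\in\cS}\sum_i\frac{\ln(1+\varrho\sigma_i(X))}{\ln\varrho},\qquad
 v_{\rm Sch}(\cS):=\liminf_{p\to0}\min_{X\in\cS}\sum_i\sigma_i(X)^p .
\]

\begin{theorem}\label{thm-block}
For every affine set $\cS\subseteq\R^{n_1\times n_2}$,
\[
 r^\infty(\cS)\le v_{\log}(\cS)\le v_{\rm Sch}(\cS)\le r^*(\cS).
\]
Consequently $v_{\log}(\cS^{[d]})/d$, $v_{\rm Sch}(\cS^{[d]})/d$ and $r^*(\cS^{[d]})/d$ have the same limit as $d\to\infty$.
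\end{theorem}
\begin{proof}
The last inequality follows by fixing a matrix of minimum rank. The middle one holds because, for $p=1/\ln\varrho$ and $\sigma>0$,
\[
 p\ln(1+\varrho\sigma)\le p\ln2+\max(1+p\ln\sigma,0)\le p\ln2+\sigma^p .
\]
For the first, choose $\varrho_k\to\infty$ and $X^k\in\cS$ such that $\ln(1+\varrho_k\sigma_i(X^k))/\ln\varrho_k\to b_i$ for each $i\le\min(n_1,n_2)$, with $\sum_ib_i=v_{\log}(\cS)$. Fix rationals $c_i>b_i\ge0$. The semialgebraic system
\[
 X\in\cS,\qquad\sigma_i(X)\le\varrho^{\,c_i-1}\ \text{ for all }i
\]
is then solvable for arbitrarily large $\varrho$. By (A3) there is an integer $d\ge1$ such that, for $\varrho=z^{-d}$ and small $z>0$, it has a solution $X(z)=A_0+\sum_jy_j(z)A_j$ with convergent Laurent series $y_j$.

Let $\mathcal O$ be the ring of convergent power series in $z$. In Smith normal form, $X(z)=U(z)\Sigma(z)V(z)$. Here $U$ and $V$ are invertible over $\mathcal O$, and the nonzero entries of the diagonal matrix $\Sigma$ are $z^{\nu_1},\ldots,z^{\nu_l}$ with integers $\nu_1\le\cdots\le\nu_l$. As $z\downarrow0$, $\sigma_i(X(z))$ has the exact order $z^{\nu_i}$ for $i\le l$. Hence $d-\nu_i\le dc_i$.

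Let $Y_j$ be the $d\times d$ matrix whose $(a,b)$ entry is the coefficient of $z^{a-b}$ in $y_j$. The matrix $A_0\otimes I_d+\sum_jA_j\otimes Y_j$ sends a vector polynomial $w$ of degree less than $d$ to the coefficients of $1,z,\ldots,z^{d-1}$ in $X(z)w(z)$. This map factors through the real vector space
\[
 \big(X\mathcal O^{n_2}+z^d\mathcal O^{n_1}\big)\big/z^d\mathcal O^{n_1},
\]
which has dimension $\sum_{i\le l}\max(d-\nu_i,0)\le d\sum_ic_i$. Thus $r^\infty(\cS)\le\sum_ic_i$, and we let $c_i\downarrow b_i$.

Finally, $(\cS^{[d]})^{[d']}=\cS^{[dd']}$ gives $r^\infty(\cS^{[d]})=d\,r^\infty(\cS)$. Applying the inequalities to $\cS^{[d]}$ proves the second assertion.
\end{proof}

\begin{remark}\rm
Capped surrogates do not have this property. Every matrix $\left(\begin{smallmatrix}Y&I_d\\I_d&0\end{smallmatrix}\right)$ has rank $2d$. Taking $Y=tI_d$ with $t\to\infty$ shows that the infimum of a capped surrogate is at most $d$.
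\end{remark}

\section{Exact surrogates of rank minimization problems}\label{sec5}

In this section, unless otherwise stated, $\cS$ is closed and semialgebraic, $r=r^*(\cS)$, and $\cS^*$ is the set of its members of rank $r$. We assume $r\ge1$, since for $r=0$ the zero matrix is the unique minimizer of every surrogate considered. Fix $X^0\in\cS^*$ and write $\tau(X)=2+\|X\|$.

On $\cS$ the function $\sigma_r$ never vanishes, and $\sigma_{r+1}$ vanishes exactly on $\cS^*$. By (A2) there is an integer $a\ge1$ such that, for all $X\in\cS$,
\begin{equation}\label{loj}
 \sigma_r(X)\ge\tau(X)^{-a},\qquad
 \dist(X,\cS^*)\le\tau(X)^a\,\sigma_{r+1}(X)^{1/a}\ \text{ if }\sigma_{r+1}(X)\le1 .
\end{equation}
The distance is taken in the spectral norm. Put $B=r\max(1,\|X^0\|)$. Then $F_\theta(X^0)\le B$ for every normalized $\theta\in\cC$.

\subsection{Concave surrogates}

\begin{lemma}\label{lem-gap}
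Let $N\ge N_0:=a(2a+1+\log_2B)$. Let $\theta\in\cC$ be normalized, with $\theta(u)\ge u^{1/N}$ on $[0,\frac12]$. Then every global minimizer $X$ of $F_\theta$ on $\cS$ either has rank $r$ or satisfies $\sigma_{r+1}(X)\ge\tau(X)^{-N}$.
\end{lemma}
\begin{proof}
Write $\tau=\tau(X)$ and $u=\sigma_{r+1}(X)$, and suppose that $0<u<\tau^{-N}$. Let $Y\in\cS^*$ be nearest to $X$, and put $\delta=\|X-Y\|$. For $i\le r$, concavity and \eqref{loj} give
\[
 \theta(\sigma_i(Y))\le\Big(1+\frac{\delta}{\sigma_i(X)}\Big)\theta(\sigma_i(X))\le\big(1+\tau^{2a}u^{1/a}\big)\,\theta(\sigma_i(X)).
\]
Since $F_\theta(X)\le B$ and $u\le\frac12$, it follows that
\[
 F_\theta(Y)\le F_\theta(X)-u^{1/N}+B\tau^{2a}u^{1/a}.
\]
But $u^{1/N-1/a}>\tau^{N/a-1}\ge B\tau^{2a}$, because $\tau\ge2$ and $N\ge N_0$. So $F_\theta(Y)<F_\theta(X)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm-char}
For a sequence of normalized functions $\theta_k\in\cC$, the following are equivalent.
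\begin{itemize}
\item[(a)] The sequence is exact on every affine set of matrices, of any size.
\item[(b)] The sequence is exact on every closed semialgebraic set of matrices, of any size.
\item[(c)] For every positive integer $N$ and all sufficiently large $k$,
\begin{align}
 \theta_k(u)&\ge u^{1/N}&&\text{for all }u\in[0,\tfrac12],\label{c1}\\
 \theta_k(t)+N\theta_k(t^{-N})&\ge N&&\text{for all }t\ge1.\label{c2}
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
We first note that if \eqref{c2} holds for every $N$ and all large $k$, then
\begin{equation}\label{pointwise}
 \theta_k(t)\to1\qquad\text{for each }t>0 .
\end{equation}
Indeed, for $t\ge1$ and large $k$ we have $1\ge\theta_k(1/t)\ge\theta_k(t^{-N})\ge1-t/N$. This proves convergence on $(0,1]$. For $t\ge1$, concavity gives $1\le\theta_k(t)\le1+2(t-1)(1-\theta_k(\frac12))$.

\medskip\noindent
{\bf (c) $\Rightarrow$ (b).} Fix an integer $N\ge N_0$ with $N>2(r+1)(B+2)$. Let $k$ be so large that \eqref{c1} and \eqref{c2} hold and, by \eqref{pointwise}, $F_{\theta_k}(X^0)\le r+\frac12$. Letting $t\to\infty$ in \eqref{c2} gives $\sup\theta_k\ge N>B$. So the set $\{F_{\theta_k}\le B\}$ is bounded, and a global minimizer on $\cS$ exists.

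Let $X$ be any such minimizer and put $\tau=\tau(X)$. By subadditivity, $\theta_k(\tau)\le2+\theta_k(\|X\|)\le B+2$. If $\rank(X)>r$, then Lemma \ref{lem-gap} and \eqref{c2} give
\[
 F_{\theta_k}(X)\ge(r+1)\,\theta_k(\tau^{-N})\ge(r+1)\Big(1-\frac{B+2}{N}\Big)>r+\frac12 .
\]
This contradicts the optimality of $X$.

\medskip\noindent
{\bf (b) $\Rightarrow$ (a).} Affine sets are closed and semialgebraic.

\medskip\noindent
{\bf (a) $\Rightarrow$ (c).} Suppose that \eqref{c2} fails for some $N$ and infinitely many $k$, at points $t_k\ge1$. Since $\theta_k(t_k)\ge1$, we then have
\[
 \theta_k(t_k)<N\qquad\text{and}\qquad\theta_k(t_k^{-N})<1-1/N .
\]
Choose $n$ so large that $q:=\lceil N+n-n/N\rceil\le n-2\sqrt{(N+1)n}$. Take the set of Lemma \ref{lem-escape} with $K=N$. Its members of minimum rank have $F_{\theta_k}\ge q$. Part (b) of that lemma gives a member with
\[
 F_{\theta_k}\le\theta_k(t_k)+n\,\theta_k(t_k^{-N})<q .
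\]
This contradicts (a). Hence \eqref{c2} and \eqref{pointwise} hold.

Next suppose that $\theta_k(u_k)<u_k^{1/N}$ for some $N$ and infinitely many $k$, with $u_k\in(0,\frac12]$. We restrict attention to these $k$. Since $\theta_k(u_k)<2^{-1/N}$, \eqref{pointwise} and monotonicity force $u_k\to0$. Let $m=2N$ and apply Lemma \ref{lem-shrink} to $h=e_0$. There is $C\ge1$ such that, for all small $s$, the set $\mathcal T_m$ has a member with $\sigma_1\le1-s$ and $\sigma_2\le Cs^m$. By (a), $H(e_0)$ minimizes $F_{\theta_k}$ on $\mathcal T_m$ for large $k$. Taking $s=s_k:=u_k^{1/m}$, we obtain
\[
 1-\theta_k(1-s_k)\le mC\,\theta_k(u_k)<mCs_k^2 .
\]
By concavity, the slope of $\theta_k$ on $[1,\infty)$ is at most $mCs_k$. So $\theta_k(1/s_k)\le1+mC$. Now use \eqref{c2} at $t=1/s_k$, with an integer $N'\ge2(1+mC)$ in place of $N$. Since $N'\ge m$, it gives
\[
 \theta_k(u_k)\ge\theta_k(s_k^{N'})\ge\tfrac12\qquad\text{for large }k .
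\]
This contradicts $\theta_k(u_k)<u_k^{1/N}\to0$.
\end{proof}

Every Lipschitz function violates \eqref{c1} for $N\ge2$. The function $t^p$ satisfies \eqref{c1} when $p\le1/N$. For large $N$ it violates \eqref{c2} at $t=2^{1/p}$, however small $p$ is. A small correction repairs it.

\begin{corollary}\label{cor-repair}
For every closed semialgebraic set $\cS$ there is $\bar p>0$ such that, for $0<p<\bar p$, the problem
\[
 \min_{X\in\cS}\ \sum_i\sigma_i(X)^p+p\sum_i\sigma_i(X)
\]
has a global minimizer, and all its global minimizers have minimum rank.
\end{corollary}
\begin{proof}
Fix $N$ and let $\theta(t)=(t^p+pt)/(1+p)$. Condition \eqref{c1} holds as soon as $2^{1/N-p}\ge1+p$. For $t\ge1$, the inequality $t^{-Np}\ge1-Np\ln t$ gives
\[
 (1+p)\big[\theta(t)+N\theta(t^{-N})\big]\ge N+1+p\,(t-N^2\ln t).
\]
The function $t-N^2\ln t$ is bounded below, so \eqref{c2} also holds for small $p$. Now apply Theorem \ref{thm-char} to an arbitrary sequence $p_k\downarrow0$.
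\end{proof}

\subsection{Lipschitz surrogates}

By Theorem \ref{thm-lip}, an exact Lipschitz surrogate must give up concavity or the separable form $F_\theta$. Giving up either one is enough. Part (a) below is a locally Lipschitz extension of \cite[Corollary 4.1]{LBP} to unbounded sets.

\begin{theorem}\label{thm-repair}
Let $\cS$ be closed and semialgebraic. The following hold for all large $\varrho$.
\begin{itemize}
\item[(a)] For a given capped $\theta$, the set of global minimizers of $\sum_i\theta\big(\varrho\,e^{\|X\|}\sigma_i(X)\big)$ on $\cS$ is exactly $\cS^*$.
\item[(b)] The piecewise linear function $\theta_\varrho(t)=\min(1,\varrho t)+\max(t-\ln\varrho,0)$ is exact on $\cS$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By \eqref{loj}, $e^{\|X\|}\sigma_r(X)$ is bounded away from zero on $\cS$. So for large $\varrho$ the first $r$ terms of the sum equal $1$ throughout $\cS$. The remaining terms are nonnegative, and they all vanish exactly on $\cS^*$.

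(b) For large $\varrho$ we have $F_{\theta_\varrho}(X^0)=r$. Let $X\in\cS$ satisfy $F_{\theta_\varrho}(X)\le r$. Then $\|X\|\le r+\ln\varrho$, so $\sigma_r(X)\ge(2+r+\ln\varrho)^{-a}\ge1/\varrho$ for large $\varrho$. The first $r$ singular values therefore contribute at least $r$. Hence $F_{\theta_\varrho}(X)=r$ and $\sigma_{r+1}(X)=0$.
\end{proof}

\begin{remark}\rm
(a) No weight $(1+\|X\|)^c$ with a fixed $c$ can replace $e^{\|X\|}$. On the set of Lemma \ref{lem-escape} with $q=2$ and $K>c$, the weighted infimum is at most $1$. For large $\varrho$, every member of rank two has the value $2$.

(b) For positive integers $b$ and $c$, the number $b\rank(X)+c\|Y\|_0$ is the rank of $(I_b\otimes X)\oplus(I_c\otimes{\rm Diag}({\rm vec}\,Y))$. So Corollary \ref{cor-repair} and Theorem \ref{thm-repair} also cover the minimization problems of \cite[Sections 5.1 and 6]{LBP} with rational weight and semialgebraic data. No boundedness is needed.
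\end{remark}

To close this section, we identify instances on which the classical surrogates need no repair. Part (c) shows that the minimum rank two in Theorems \ref{thm-lip} and \ref{thm-sch} cannot be lowered.

\begin{proposition}\label{prop-regular}
Let $\cS$ be closed and semialgebraic, and put $\alpha=\inf_{X\in\cS}\sigma_r(X)$.
\begin{itemize}
\item[(a)] For capped $\theta$, the function $\theta(\varrho\,\cdot)$ is exact on $\cS$ for all large $\varrho$ if and only if $\alpha>0$.
\item[(b)] If $\alpha>0$, then $t^p$ is exact on $\cS$ for all small $p$.
\item[(c)] One has $\alpha>0$ if $r=1$. For any nonzero linear map $\mathcal A$ and any $l\ge1$, one also has $\alpha>0$ for $\cS=\{X:\mathcal AX=\mathcal A(UV^\T)\}$ and almost all $(U,V)\in\R^{n_1\times l}\times\R^{n_2\times l}$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $\cS$ is closed and does not contain zero, $\inf_\cS\sigma_1>0$. This gives the first claim in (c).

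(a) Let $j\le r$ be the largest index with $\inf_\cS\sigma_j>0$. For large $\varrho$ the surrogate equals $j+\sum_{i>j}\theta(\varrho\sigma_i(X))$ on $\cS$, and its infimum is $j$. The infimum is attained exactly at the members of rank $j$. These exist if and only if $j=r$.

(b) A minimizer $X$ exists by coercivity. The inequality of arithmetic and geometric means gives
\[
 r\big(\|X\|\alpha^{r-1}\big)^{p/r}\le\sum_i\sigma_i(X)^p\le r\|X^0\|^p .
\]
So $\tau(X)\le C$ with $C$ independent of $p$. Suppose that $p\le1/N_0$ and $\rank(X)>r$. Then Lemma \ref{lem-gap} gives $(r+1)C^{-N_0p}\le r\|X^0\|^p$, which is false for small $p$.

(c) Let $\mathcal V_j$ be the image under $\mathcal A$ of the matrices of rank at most $j$. If $\alpha=0$, then $\mathcal A(UV^\T)$ lies in $\overline{\mathcal V_j}\setminus\mathcal V_j$ for $j=r-1<l$. By (A1), the union of $\{0\}$ and these sets over $j<l$ has dimension less than $\dim\mathcal V_l$. So some polynomial vanishes on this union but not on all of $\mathcal V_l$. Its composition with $(U,V)\mapsto\mathcal A(UV^\T)$ is a nonzero polynomial, and its zero set has measure zero.
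\end{proof}

\section{Application to matrix completion}\label{sec6}

In matrix completion, $\cS$ consists of the matrices with some prescribed entries. Capped surrogates fail already on $\left(\begin{smallmatrix}*&1\\1&0\end{smallmatrix}\right)$, by Proposition \ref{prop-regular}(a). We show that the coercive ones fail as well. The construction uses the familiar devices of writing polynomial equations as a rank-three condition and of repeated squaring.

\begin{theorem}\label{thm-comp}
For each $m\ge2$ there is a partial matrix with $O(m\ln m)$ rows and columns, prescribed entries in $\{-1,0,1\}$ and minimum rank $3m+1$, with the following property. For all small $p$ and all large $\varrho$, every completion minimizing $\sum_i\sigma_i^p$ or $\sum_i\ln(1+\varrho\sigma_i)$ has rank at least $4m$.
\end{theorem}
\begin{proof}
Let $v$ be the least integer with $K:=2^v\ge24m\ln(4m)$. Consider the partial matrix $\Gamma=\left(\begin{smallmatrix}I_3&W\\U&E\end{smallmatrix}\right)$. The rows of $U$ and the columns of $W$ are, for $0\le j<v$,
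\begin{gather*}
 u_j=(a_j,0,1),\qquad u_j'=(1,c_j,1),\qquad u_j''=(0,f_j,1),\\
 w_j=(1,1,b_j),\qquad w_j'=(d_j,-1,g_j),\qquad w_v=(1,1,0),\qquad\bar w=(y,0,0).
\end{gather*}
The letters in parentheses are free entries. In $E$ we prescribe $1$ at the positions $(u_0,\bar w)$ and $(u_j',w_j)$. We prescribe $0$ at the positions
\[
 (u_j,w_j),\quad(u_j,w_j'),\quad(u_j',w_j'),\quad(u_j'',w_j'),\quad(u_j'',w_{j+1}).
\]
Any completion has $\rank\Gamma=3+\rank(E-UW)$. At the prescribed positions other than $(u_0,\bar w)$, the equation $E=UW$ is equivalent to
\begin{equation}\label{chain}
 a_j=c_j=-b_j,\quad f_j=g_j=-b_{j+1},\quad d_j=b_{j+1}-b_j,\quad(1+b_j)b_{j+1}=b_j^2
\end{equation}
for all $j<v$, with $b_v=0$. This forces all $b_j$, and hence $a_0$, to vanish. So if $a_0\ne0$, then $\Gamma$ has rank at least $4$ even after the column $\bar w$ is deleted.

Place $m$ independent copies of $\Gamma$ on the diagonal. Prescribe zero in all other positions, except where the row $u_0$ of one copy meets the column $\bar w$ of another. These exceptional entries are free.

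If $a_0\ne0$ in every copy, deleting all columns $\bar w$ shows that the rank is at least $4m$. If $a_0=0$ in some copy, take all blocks $I_3$ together with the row $u_0$ and the column $\bar w$ of that copy. They form a minor of order $3m+1$ and absolute value $1$. Thus
\begin{equation}\label{minor}
 \rank(X)<4m\quad\Longrightarrow\quad\sigma_1(X)\cdots\sigma_{3m+1}(X)\ge1 .
\end{equation}
In particular, every completion has rank at least $3m+1$. To attain this rank, set all letters to zero, the free entries of $E$ to those of $UW$, and the exceptional entries to $1$. The Schur complement of the blocks $I_3$ then has rank one.

By \eqref{minor}, a completion of rank below $4m$ satisfies
\begin{equation}\label{lower}
 \sum_i\sigma_i^p\ge3m+1\qquad\text{and}\qquad\sum_i\ln(1+\varrho\sigma_i)\ge(3m+1)\ln\varrho .
\end{equation}
We now construct a better completion. For $t\ge1$, put $b_0=1/t$ and $y=-t$, and define the other letters by \eqref{chain}. The recursion ends with a number $b_v\in(0,t^{-K}]$ instead of zero. Set the free entries of $E$ to those of $UW$ and the exceptional entries to zero. Then $E-UW$ has the single nonzero entry $b_v$, at the position $(u_{v-1}'',w_v)$. So each copy has rank $4$, $\sigma_4\le t^{-K}$ and $\sigma_1\le Ct$, where $C$ depends only on $v$.

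For $t^p=1+1/(12m)$ we have $t^{-Kp}\le1/(4m)$, and hence
\[
 \sum_i\sigma_i^p\le C^p\big(3m+\tfrac14\big)+\tfrac14 .
\]
For $t=\varrho^{1/K}$ we have $\sum_i\ln(1+\varrho\sigma_i)\le3m(1+1/K)\ln\varrho+O(1)$, and $3m/K<1$. For small $p$ and large $\varrho$, these values are below the bounds in \eqref{lower}.
\end{proof}

\section{Conclusion}

We have characterized the concave surrogates that are exact for rank minimization under linear constraints. The Schatten-$p$, log-det, SCAD and MCP functions are not among them, and their error in the rank can be almost as large as the order of the matrix. Two effects that do not occur for the zero-norm on a polyhedron are responsible. An affine set can touch the low-rank matrices to high order, and it can approach them rapidly at infinity. Conditions \eqref{c1} and \eqref{c2} together control these effects, and no other obstruction arises on any closed semialgebraic set. For matrix completion we obtained only a ratio tending to $4/3$ between the rank of a Schatten-$p$ minimizer and the minimum rank. We do not know whether this ratio can be unbounded as $p\to0$.

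\bigskip
\noindent
{\bf\large Appendix A}

\medskip

We use the following standard facts about semialgebraic sets; see \cite{BPR,BCR,vdD}.
\begin{itemize}
\item[(A1)] A semialgebraic map does not increase dimension. If its image has dimension $d$ and all its fibers have dimension at most $d'$, then its domain has dimension at most $d+d'$. A nonempty semialgebraic set $A$ has the same dimension as its Zariski closure, and $\dim(\overline A\setminus A)<\dim A$.
\item[(A2)] Let $f$ and $g$ be continuous semialgebraic functions on a closed semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then there are positive integers $l$ and $l'$ such that $|g(x)|^l\le(2+\|x\|)^{l'}|f(x)|$ on the whole set \cite[Proposition 2.6.2 and Theorem 2.6.6]{BCR}.
\item[(A3)] Let $A\subseteq\R\times\R^q$ be semialgebraic, with first coordinate unbounded above. Then there is a semialgebraic map $y$ with $(\varrho,y(\varrho))\in A$ for all large $\varrho$. For some integer $d\ge1$ and all small $z>0$, the map $y(z^{-d})$ is a convergent Laurent series in $z$ with finitely many negative powers.
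\end{itemize}

\bigskip
\noindent
{\bf\large Appendix B}

\medskip

A function $\theta\in\cC$ is geometrically concave if and only if $\eta(t):=t\theta_+'(t)/\theta(t)$ is nonincreasing. Geometric concavity is preserved by $\theta(t)\mapsto c\,\theta(\varrho t^\gamma)$ for $c,\varrho,\gamma>0$, and by taking minima.

\medskip\noindent
{\bf Example 1.} For $t^p$, $t/(1+t)$ and $1-e^{-t}$, the function $\eta$ is $p$, $1/(1+t)$ and $t/(e^t-1)$, respectively. For $\min(1,t^p)$ it drops from $p$ to $0$ at $t=1$.

\medskip\noindent
{\bf Example 2.} For $\ln(1+t)$ we have $1/\eta(t)=(1+t)\ln(1+t)/t$. This is increasing, because its numerator is convex and vanishes at zero. The substitution $t\mapsto\varrho t^2$ shows that Theorem \ref{thm-sch} also covers $\ln\det(I+\varrho X^\T X)$.

\medskip\noindent
{\bf Example 3.} SCAD and MCP are continuously differentiable on $(0,\infty)$. Each of their pieces has the form $ct$, $c$, or $c(t-t_1)(t_2-t)$ with $0\le t_1<t<t_2$. On a piece of the last kind, $\eta(t)=t/(t-t_1)-t/(t_2-t)$ is decreasing. So both functions are geometrically concave.

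\begin{thebibliography}{99}\small
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BP} S. Bi and S. Pan, Error bounds for rank constrained optimization problems and applications, arXiv:1603.07070, 2016.
\bibitem{Bini} D. Bini, Relations between exact and approximate bilinear algorithms. Applications, \emph{Calcolo} 17 (1980).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BMR} P. S. Bradley, O. L. Mangasarian and J. B. Rosen, Parsimonious least norm approximation, \emph{Comput. Optim. Appl.} 11 (1998).
\bibitem{CSZ} R. Chen, D. Sun and L. Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709, 2025.
\bibitem{DKS} Z. Dai, M. Karzand and N. Srebro, Representation costs of linear neural networks: analysis and design, \emph{NeurIPS}, 2021.
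\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{FL} J. Fan and R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, \emph{J. Amer. Statist. Assoc.} 96 (2001).
\bibitem{FHB} M. Fazel, H. Hindi and S. Boyd, Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices, \emph{Proc. American Control Conference}, 2003.
\bibitem{FG} M. A. Forbes and V. Guruswami, Dimension expanders via rank condensers, \emph{APPROX/RANDOM}, 2015.
\bibitem{Foucart} S. Foucart, Concave Mirsky inequality and low-rank recovery, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018).
\bibitem{FM} G. M. Fung and O. L. Mangasarian, Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$, \emph{J. Optim. Theory Appl.} 151 (2011).
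\bibitem{GG} N. Gillis and F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, \emph{SIAM J. Matrix Anal. Appl.} 32 (2011).
\bibitem{LBP} Y. Liu, S. Bi and S. Pan, Equivalent Lipschitz surrogates for zero-norm and rank optimization problems, \emph{J. Global Optim.} 72 (2018); arXiv:1804.11062.
\bibitem{LPR} Z.-Q. Luo, J.-S. Pang and D. Ralph, \emph{Mathematical Programs with Equilibrium Constraints}, Cambridge University Press, 1996.
\bibitem{MF} K. Mohan and M. Fazel, Iterative reweighted algorithms for matrix rank minimization, \emph{J. Mach. Learn. Res.} 13 (2012).
\bibitem{OMFH} S. Oymak, K. Mohan, M. Fazel and B. Hassibi, A simplified approach to recovery conditions for low rank matrices, \emph{Proc. IEEE ISIT}, 2011.
\bibitem{PYL} J. Peng, S. Yue and H. Li, NP/CMP equivalence: a phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing, \emph{IEEE Trans. Inform. Theory} 61 (2015).
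\bibitem{QPL} Y. Qian, S. Pan and Y. Liu, Calmness of partial perturbation to composite rank constraint systems and its applications, arXiv:2102.10373, 2021.
\bibitem{RC} N. Razin and N. Cohen, Implicit regularization in deep learning may not be explainable by norms, \emph{NeurIPS}, 2020.
\bibitem{RFP} B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, \emph{SIAM Rev.} 52 (2010).
\bibitem{RSS} F. Rinaldi, F. Schoen and M. Sciandrone, Concave programming for minimizing the zero-norm over polyhedral sets, \emph{Comput. Optim. Appl.} 46 (2010).
\bibitem{TTV} J. Tanner, A. Thompson and S. Vary, Matrix rigidity and the ill-posedness of robust PCA and matrix completion, \emph{SIAM J. Math. Data Sci.} 1 (2019).
\bibitem{YS} M.-C. Yue and A. M.-C. So, A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery, \emph{Appl. Comput. Harmon. Anal.} 40 (2016).
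\bibitem{Zhang} C.-H. Zhang, Nearly unbiased variable selection under minimax concave penalty, \emph{Ann. Statist.} 38 (2010).
\end{thebibliography}

\end{document}
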